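\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Setup}{\textnormal{\textsc{Setup}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\DeclareMathOperator{\rank}{rank}

\title{A Local Newton Method for Unconstrained Nonlinear Dynamic Games
with a Horizon-Independent Number of Best Responses per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton methods for finite-horizon dynamic games converge quadratically at a
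cost per step that is linear in the horizon $T$. They need the derivatives of
the dynamics and of all the players' costs. We show that the same local rate
and the same linear cost are available to a solver that has no model. The
solver only proposes action sequences and receives each player's own-cost
gradient or local best response. Consider a smooth unconstrained game with
$N$ players, $n_x$ states and $n_u$ actions per stage, and put $s=2Nn_x+n_u$.
Near a nondegenerate open-loop stationary point, our randomized method
converges Q-quadratically with probability one in exact arithmetic. For best
responses we also assume that each player's own Hessian is positive definite.
A step takes $O(s\min\{s,\log T\})$ queries. This number is bounded
independently of the horizon, although identifying the Jacobian can take $T$
queries. For two-player linear-quadratic games with scalar actions and long
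horizons, we prove that order $n_x^2$ queries are both necessary and
sufficient to compute the Newton step exactly.
\end{abstract}

\section{Introduction}

This paper concerns open-loop Nash equilibria of deterministic,
unconstrained, discrete-time games on a finite horizon. The main theorem of
Di and Lamperski \cite[Theorem~1]{DL} asserts local quadratic convergence to
a nondegenerate stationary point, for stagewise methods whose steps cost
$O(T)$ operations. Such methods assemble first and second derivatives of the
dynamics and of every player's cost at every stage. Di and Lamperski name
derivative-free methods and imperfect model information as directions for
further work.

Often no one holds all of this information. Each player has its own planner
and can say how it would react to the plans of the others, but the planner
does not expose its costs, states or costates. We prove that these reactions
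are enough for quadratic convergence at linear cost.

\subsection{Methods Overview}

A Newton step solves a linear system $Mz=b$ with $(T+1)n_u$ unknowns. Past and
future interact only through states and costates, so the off-diagonal blocks
of $M$ have low rank. A difference of two responses approximates a product
$Mv$. It does not give $M^\top v$, because the Jacobian of a game is not
symmetric. Without the transpose, recovering $M$ can take $T$ products.

We solve the system without recovering $M$. Random queries reveal the
equations that involve only a short interval of time. We then restrict the
queries to the directions that these equations leave undetermined. On that
subspace, longer equations have few unknown coefficients and can be learned in
turn. The key fact is that the number of such rounds is bounded by the
off-diagonal ranks, whatever the horizon.

\subsection{Contribution}

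Theorem~\ref{thm:main} gives local Q-quadratic convergence with $O(T)$
operations per step. It assumes twice continuously differentiable data and the
smoothness and non-degeneracy conditions of \cite{DL}. The model is replaced
by at most $(s+1)(3s+5)$ queries per step, where $s=2Nn_x+n_u$. A query
returns the players' own-cost gradients. If their own Hessians are positive
definite, it may instead return their local best responses or their
single-agent Newton steps. No contraction, monotonicity, controllability or
observability is assumed. The guarantees of a quadratic rate that we know for
these queries, under these assumptions, use order $T$ queries per step.

Theorem~\ref{thm:lower} shows that the quadratic dependence on $n_x$ is
optimal for computing the Newton step exactly in two-player games with scalar
actions.

The method is randomized, and the results hold in exact arithmetic. As in
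\cite{DL}, the neighborhood of convergence is not quantified. Here it may
depend on the game, the horizon and the random draw.

\subsection{Paper Outline}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:problem}
states the problem. The algorithm is given in Section~\ref{sec:alg} and the
theorems in Section~\ref{sec:conv}. Sections~\ref{sec:impl}
and~\ref{sec:ex} cover implementation and examples, and
Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Literature Survey}\label{sec:lit}

For one agent, Dunn and Bertsekas \cite{DB} compute the Newton step in $O(T)$
operations. For games, sparse Newton methods on the joint first-order
conditions include \cite{ALGAMES} and the recent method of Zhang and Tsiotras
\cite{ZT}, who prove local quadratic convergence. Iterated linear-quadratic
approximations \cite{iLQG,Laine} aim at approximate feedback equilibria. All
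of these methods use stagewise derivatives of the model.

Iterated best response leaves the models with the players and is used in
motion planning \cite{Spica}. Its standard convergence guarantees need a
contraction condition and give a linear rate \cite{LiBasar}. Extremum seeking
\cite{FKB} needs only cost measurements, and reaches a neighborhood of the
equilibrium under a stability condition.

General equation solvers can be applied to the responses. With $d=(T+1)n_u$
unknowns, a finite-difference Newton step uses $d+1$ queries \cite{OR}. A
Newton--Krylov step may need order $d$ queries \cite{KK}, and Broyden's method
is $2d$-step quadratically convergent \cite{Gay}. A bounded number of
differences suffices for banded Jacobians \cite{CPR}, but the Jacobian of a
dynamic game is usually dense.

The closest work is on matrices with low-rank off-diagonal blocks, which are
the input-output maps of time-varying linear systems \cite{DV}. Under
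observability conditions such systems can be identified from an ensemble of
experiments \cite{VY}, and our first round is of that kind. Lin, Lu and Ying
\cite{LLY}, Levitt and Martinsson \cite{LM}, and Halikias and Townsend
\cite{HT} recover rank-structured matrices from few products. In \cite{LM} the
number is independent of the size. These recovery algorithms use products with
both $M$ and $M^\top$, so they apply to the symmetric Hessian of a single
agent. The obstruction to recovery without the transpose is discussed in
\cite{HT,BHOT}. We know of no earlier size-independent bound for \emph{solving}
such systems from products with $M$ alone.

Several ingredients are borrowed. Restricting to the solution space of the
equations already processed goes back to Purcell \cite{Purcell}. Our lower
bound was suggested by Rabin's quadratic bound for solving equations by scalar
products \cite{Rabin}. The count of rounds uses an idea from the minimal-span
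theory of linear codes \cite{KS}. Replacing zero tests by shrinking thresholds
follows Shirayanagi and Sweedler \cite{SS}. Tying the difference step to the
residual is Steffensen's device, and reusing a linear solver to raise the
order is that of Traub and Shamanskii; see \cite{OR}.

\section{Dynamic Game Problem Formulation}\label{sec:problem}

\subsection{Problem Formulation}

\begin{problem}
Each player $n=1,\dots,N$ chooses $u_{n,:}=(u_{n,0},\dots,u_{n,T})$ to minimize
\[
 J_n(u)=\sum_{k=0}^T c_{n,k}(x_k,u_{:,k}),\qquad
 x_{k+1}=f_k(x_k,u_{:,k}),\qquad x_0\text{ fixed}.
\]
\end{problem}

Here $x_k\in\R^{n_x}$, and $u_{:,k}\in\R^{n_u}$ collects the actions at stage
$k$. The actions of the players other than $n$ are written $u_{-n,:}$. The
vector $u$ has $d=(T+1)n_u$ entries. We order these entries \emph{by stage},
and do the same for every vector indexed like $u$.

\subsection{Local Open-loop Nash Equilibrium}

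\begin{definition}
A profile $u^\star$ is a \emph{strict local open-loop Nash equilibrium} if
each $u^\star_{n,:}$ is a strict local minimizer of
$J_n(\cdot,u^\star_{-n,:})$. It is \emph{time consistent} if, for every $t$,
its tail has the same property in the game that starts from $x_t^\star$ at
stage $t$.
\end{definition}

Let $\J_n=\nabla_{u_{n,:}}J_n$, and let $\J:\R^d\to\R^d$ collect these
gradients. A zero of $\J$ is a \emph{stationary point}.

\subsection{Convergence Conditions}

Fix a stationary point $u^\star$.

\begin{assumption}[Smoothness]\label{a:smooth}
The functions $f_k$ and $c_{n,k}$ are twice continuously differentiable, and
$\partial\J/\partial u$ is Lipschitz near $u^\star$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{a:inv}
The matrix $H=\partial\J(u^\star)/\partial u$ is invertible.
\end{assumption}

\begin{assumption}\label{a:pd}
Each matrix $D_n=\nabla^2_{u_{n,:}}J_n(u^\star)$ is positive definite.
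\end{assumption}

\begin{remark}
Our benchmark is the Newton step for $\J(u)=0$, for which the rate stated in
\cite{DL} holds. The Bellman recursions printed there do not produce this step
in general. Take $T=N=2$, $x_0=1$, $x_{k+1}=x_k+u_{1,k}+u_{2,k}$ and
$J_n=\frac12x_2^2+\frac12\sum_k u_{n,k}^2$. From any starting point the
recursions return the feedback solution, with $u_{n,0}=-2/13$. The only
stationary point has $u_{n,0}=-1/5$. Our proofs use no result of \cite{DL}.
\end{remark}

\subsection{Responses}

A \emph{query} sends a profile $u$ to the players and returns
$F(u)\in\R^d$, where player $n$ supplies the part $F_n(u)$. We allow three
kinds of response:
\begin{align*}
 \text{gradient:}\quad & F_n(u)=\J_n(u),\\
 \text{best response:}\quad & F_n(u)=u_{n,:}-\beta_n(u_{-n,:}),\\
 \text{own Newton step:}\quad &
   F_n(u)=\big(\nabla^2_{u_{n,:}}J_n(u)\big)^{-1}\J_n(u).
\end{align*}
The last two are used only under Assumption~\ref{a:pd} and near $u^\star$.
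There $\beta_n(u_{-n,:})$ is the unique local minimizer of
$J_n(\cdot,u_{-n,:})$ near $u^\star_{n,:}$, which exists by the implicit
function theorem. The solver knows the dimensions and the ordering by stage.
It learns about the game only through queries.

\subsection{Notation}

An \emph{interval} is a nonempty set of consecutive indices in
$[1,d]=\{1,\dots,d\}$. For a vector or matrix $V$, we write $V_I$ for its rows
in $I$. For a subspace $\K\subseteq\R^d$, we put $\K|_I=\{v_I:v\in\K\}$. Norms
are maximum norms. Throughout,
\begin{equation}\label{eq:par}
 s=2Nn_x+n_u,\qquad m=3s+4,\qquad
 R=\min\{s+1,\ 1+\lfloor\log_2(T+1)\rfloor\}.
\end{equation}

\begin{definition}
A matrix $M\in\R^{d\times d}$ has \emph{width at most $s$} if, for every
$1\le i<d$, the blocks $M_{[1,i],[i+1,d]}$ and $M_{[i+1,d],[1,i]}$ both have
rank at most $s/2$.
\end{definition}

\section{Newton's Method from Responses}\label{sec:alg}

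Subsection~\ref{sec:overview} states the algorithm and three lemmas about it.
Subsection~\ref{sec:details} specifies its two linear algebra routines.

\subsection{Algorithm Overview}\label{sec:overview}

The first lemma contains everything that the convergence proof needs from the
game. It is proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:structure}
Let Assumptions~\ref{a:smooth} and~\ref{a:inv} hold. Let $F$ be the gradient
response or, if Assumption~\ref{a:pd} also holds, any of the three responses.
Then there is an invertible matrix $M$ of width at most $s$ such that
\begin{equation}\label{eq:exp}
 F(u)=M(u-u^\star)+O(\|u-u^\star\|^2).
\end{equation}
\end{lemma}

The routines \Setup{} and \Solve{} access $M$ only through products
$v\mapsto Mv$. They use \emph{seeds} $\Xi_0,\dots,\Xi_{R-1}\in\R^{d\times m}$
with independent standard Gaussian entries. The next lemma is the core of the
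paper. It is proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:exact}
Let $M$ be invertible and of width at most $s$. With probability one, after
\Setup{} has been run, $\Solve(b)=M^{-1}b$ for every $b\in\R^d$. \Setup{} uses
at most $Rm$ products and $O(R^3s^2d)$ operations. \Solve{} uses at most $R-1$
products and $O(R^2sd)$ operations.
\end{lemma}

The \emph{difference versions} of the routines at a profile $\bar u$ with
$h=\|F(\bar u)\|>0$ are obtained by two substitutions:
\begin{equation}\label{eq:subst}
 Mv\ \longrightarrow\ \frac{F(\bar u+hv)-F(\bar u)}{h},
 \qquad\quad
 \text{``is $t=0$?''}\ \longrightarrow\ \text{``is $t^2\le h$?''}
\end{equation}
Their accuracy is established in Appendix~\ref{app:close}.

\begin{lemma}\label{lem:close}
Let $F$ and $M$ be as in Lemma~\ref{lem:structure}, and fix seeds for which
Lemma~\ref{lem:exact} holds. If $\epsilon=\|\bar u-u^\star\|>0$ is small
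enough, the difference versions perform the same sequence of operations as the
exact routines. They return $\Solve(b)=M^{-1}b+O(\epsilon)$, uniformly over
$\|b\|=1$.
\end{lemma}

\begin{algo}\label{alg:main}
Choose an integer $p\ge1$ and draw the seeds once. An iteration takes $u^j$ to
$u^{j+1}$ as follows.
\begin{enumerate}
\item Put $\bar u=u^j$, query $F(\bar u)$, and run the difference version of
\Setup{} at $\bar u$.
\item Starting from $u=\bar u$, repeat $p$ times
\[
 u\ \leftarrow\ u-\|F(u)\|\;\Solve\big(F(u)/\|F(u)\|\big),
\]
always with the difference version of \Solve{} at $\bar u$. The result is
$u^{j+1}$.
\end{enumerate}
If the current profile has zero response, the algorithm stays there.
\end{algo}

\subsection{Details of the Method}\label{sec:details}

\paragraph{\Setup.}
The routine maintains a matrix $A_\ell$ with $d$ columns and its kernel
$\K_\ell$. Gaussian elimination on $A_\ell$ supplies linear maps $\Pi_\ell$
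and $G_\ell$ such that
\begin{equation}\label{eq:PiG}
 \operatorname{range}\Pi_\ell=\K_\ell,\qquad
 A_\ell G_\ell q=q\quad\text{for }q\in\operatorname{range}A_\ell.
\end{equation}
Appendix~\ref{app:elim} gives a pivoting rule that does this in time linear in
$d$. Initially $A_0$ has no rows and $\Pi_0$ is the identity. Round
$\ell=0,1,\dots$ has four steps.
\begin{enumerate}
\item Form $V=\Pi_\ell\Xi_\ell$ and obtain $Y=MV$ with $m$ products.
\item Split $[1,d]$ into consecutive \emph{blocks} by scanning from the left.
A block $B$ is \emph{closed} as soon as $\rank V_B=s+2$. The last block may
remain unclosed. The \emph{windows} are the unions of two consecutive blocks.
If there is only one block, it is the only window.
\item For each window $W$, find pairs $(a,w)$ of vectors supported in $W$ with
\[
 a^\top V=w^\top Y,
\]
such that these common values form a basis of the intersection of the row
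spaces of $V_W$ and $Y_W$. Store the pairs.
\item Append all the rows $a^\top$ to $A_\ell$ to obtain $A_{\ell+1}$. Stop if
$\K_{\ell+1}=\{0\}$ or $\ell+1=R$.
\end{enumerate}
Steps 2 and 3 use Gaussian elimination with the first available nonzero pivot.
Thus every decision about a real number is a zero test. Let $r\le R$ be the
number of rounds performed.

\paragraph{$\Solve(b)$.}
Start with $z_0=0$ and an empty vector $q_0$. For $\ell=0,\dots,r-1$, extend
$q_\ell$ to $q_{\ell+1}$ by appending
\begin{equation}\label{eq:rhs}
 a^\top z_\ell+w^\top(b-Mz_\ell)
\end{equation}
for each pair $(a,w)$ of round $\ell$, and put
$z_{\ell+1}=G_{\ell+1}q_{\ell+1}$. Return $z_r$. This routine makes no tests,
and it needs no product for $\ell=0$.

\section{Convergence and Equilibria}\label{sec:conv}

We can now state the main result. The numbers $s$ and $R$ are those of
\eqref{eq:par}.

\begin{theorem}\label{thm:main}
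Let $u^\star$ be a stationary point satisfying Assumptions~\ref{a:smooth}
and~\ref{a:inv}. Let $F$ be the gradient response or, if
Assumption~\ref{a:pd} also holds, any of the three responses. Fix $p\ge1$.
With probability one over the seeds, there are a neighborhood $U$ of $u^\star$
and a constant $C$ such that Algorithm~\ref{alg:main}, started anywhere in
$U$, converges to $u^\star$ and satisfies
\[
 \|u^{j+1}-u^\star\|\le C\,\|u^j-u^\star\|^{p+1}.
\]
Each iteration uses at most $R(3s+4+p)$ queries and
$O\big((R^3s^2+pR^2s)\,n_u(T+1)\big)$ operations.

In particular, $p=1$ gives Q-quadratic convergence with at most $(s+1)(3s+5)$
queries per iteration for every horizon, and with $O(T)$ operations for fixed
$N,n_x,n_u$. Under Assumption~\ref{a:pd}, $u^\star$ is a time-consistent
strict local open-loop Nash equilibrium.
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{lem:structure} and seeds for which
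Lemma~\ref{lem:exact} holds. Let $\epsilon=\|\bar u-u^\star\|$ be small. By
\eqref{eq:exp}, $u^\star$ is the only zero of $F$ nearby. Suppose that an
update in step 2 starts from $u$ with $0<e=\|u-u^\star\|\le\epsilon$. By
Lemma~\ref{lem:close} and \eqref{eq:exp}, its result $u'$ satisfies
\[
 u'-u^\star=u-u^\star-M^{-1}F(u)+O(\epsilon\|F(u)\|)
 =O(e^2+\epsilon e).
\]
Hence $\|u'-u^\star\|\le C_0\epsilon e$ for a constant $C_0$. If
$C_0\epsilon\le1/2$, the estimate applies to all $p$ updates. The new error is
then at most $C_0^p\epsilon^{p+1}\le\epsilon/2$. This proves convergence and
the rate on a small ball $U$.

\Setup{} takes at most $Rm$ queries besides $F(\bar u)$. Each update takes one
query for $F(u)$, which is $F(\bar u)$ in the first update, and at most $R-1$
queries in \Solve. The total is at most $R(m+p)$. The operation count follows
from Lemmas~\ref{lem:exact} and~\ref{lem:close}.

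Under Assumption~\ref{a:pd}, each $J_n(\cdot,u^\star_{-n,:})$ has zero gradient
and a positive definite Hessian at $u^\star_{n,:}$, so it has a strict local
minimum there. A deviation confined to stages $k\ge t$ leaves $x_t^\star$ and
the earlier costs unchanged. This gives time consistency.
\end{proof}

In a linear-quadratic game the Newton step lands on the equilibrium. The second
theorem determines the number of queries needed for that step, up to a constant
factor. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $n_x\ge2$. Consider two-player linear-quadratic games with one scalar
action per player and stage that satisfy Assumptions~\ref{a:inv}
and~\ref{a:pd}. The following holds for each of the three responses.
\begin{enumerate}
\item[(a)] For every horizon and every such game, the equilibrium can be
computed exactly, with probability one, from at most $(4n_x+3)(12n_x+11)$
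queries.
\item[(b)] There are a horizon and a probability distribution on such games for
which every adaptive randomized method that makes fewer than $n_x^2/8$ queries
outputs the equilibrium with probability zero. This holds even if the dynamics
are known.
\end{enumerate}
\end{theorem}

The horizon in part (b) is $\exp(O(n_x\log n_x))$. That part concerns exact
steps. It does not exclude a quadratic rate from fewer queries by inexact steps
or by reusing information across iterations.

\section{Implementation Details}\label{sec:impl}

\subsection{Computing Responses}

A player can compute its gradient in $O(T)$ operations by the costate
recursion, and its own Newton step in $O(T)$ operations by \cite{DB}. With
these responses, an iteration costs $O(T)$ even when the players' work is
counted.

Convergence uses only \eqref{eq:exp}, so responses may carry errors of size
$O(\|u-u^\star\|^2)$. The proof of Lemma~\ref{lem:structure} treats each player
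separately. Theorem~\ref{thm:main} therefore also gives convergence when each
$J_n$ is defined through that player's own model of the dynamics, with at most
$n_x$ states. The models need not agree.

\subsection{Unknown State Dimension}

The solver does not have to know $n_x$. It can try $s'=1,2,4,\dots$ in place of
$s$, with independent seeds and at most $s'+1$ rounds. For any $s'$, \Solve{}
is a linear map $S$. The solver accepts $s'$ if $MSb=b$ for an independent
Gaussian vector $b$. Almost surely this happens only if $S=M^{-1}$, and it
happens once $s'\ge s$. The search costs $O(s^2)$ products in total. It uses
only arithmetic, products and zero tests, so the proof of
Lemma~\ref{lem:close} covers it as part of \Setup.

\subsection{Complexity and Precision}

The bound of Theorem~\ref{thm:main} improves on a full finite-difference
Jacobian when $(T+1)n_u$ exceeds $R(3s+5)$, so the method is intended for long
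horizons. The neighborhood $U$ depends on the smallest nonzero number tested in
the exact run. It may be much smaller than the basin of Newton's method, and we
make no claim about floating-point stability.

This loss disappears if the players can return exact directional derivatives of
their gradients. The proof of Lemma~\ref{lem:structure} bounds the width of
$\partial\J/\partial u$ at every profile. With fresh seeds,
Lemma~\ref{lem:exact} then reproduces each well-defined Newton step exactly.

\section{Examples}\label{sec:ex}

We give two examples that can be checked by hand. Both have two players, a
scalar state, scalar actions and $c_{2,k}=\frac12(u_{2,k}-u_{1,k})^2$. The three
responses coincide, and $s=6$. With exact zero tests, the routines find the
equilibrium from at most $161$ queries for every $T$.

\subsection{A Delayed Reaction}

Let $x_0=-1$, $x_{k+1}=u_{2,k}$ and $c_{1,k}=\frac12(u_{1,k}+x_k)^2$. The
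equilibrium is $u^\star_{n,k}=(-1)^k$. The vector $F(0)$ is supported on stage
$0$. If $u$ vanishes after stage $j$, then $F(u)$ vanishes after stage $j+1$.

Consider a method that starts at $0$ and stays in the span of its earlier
answers. This includes iterated best response, unpreconditioned GMRES, and
Broyden's method started from the identity. Its error is at least $1$ until it
has made $T+1$ queries.

\subsection{A Hidden Accumulator}

Let $x_0=0$ and $x_{k+1}=x_k+g_ku_{2,k}$. Let
$c_{1,k}=\frac12(u_{1,k}-b_k)^2$ for $k<T$ and
$c_{1,T}=\frac12(u_{1,T}+x_T)^2$. The unknown weights $g_k$ enter only one entry
of the response, namely $u_{1,T}+\sum_{k<T}g_ku_{2,k}$. Identifying the
Jacobian therefore takes at least $T$ queries.

All the other equations involve a single stage. Once they are known, they give
$u^\star_{2,k}=b_k$ for $k<T$. One more query then reveals $\sum_k g_kb_k$,
which is the only combination of the weights that matters. The later rounds of
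\Setup{} and \Solve{} carry out this reasoning in general.

\section{Conclusion and Future Directions}\label{sec:concl}

Near a nondegenerate open-loop equilibrium of a smooth game, quadratic
convergence at a cost linear in the horizon does not require a model. A number
of responses per step that is independent of the horizon is enough. It remains
open whether a numerically stable version exists whose neighborhood of
convergence is comparable to Newton's. The optimal dependence on the number of
players is also open, as is the treatment of noisy responses.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

Let $H_n=\partial\J_n(u^\star)/\partial u$ and $e=\|u-u^\star\|$. The matrix
$D_n$ consists of the columns of $H_n$ that belong to player $n$.

\emph{The expansion.} Assumption~\ref{a:smooth} gives
$\J_n(u)=H_n(u-u^\star)+O(e^2)$. This is \eqref{eq:exp} for the gradient
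response, with $M=H$. The map $\beta_n$ is continuously differentiable, so
\[
 0=\J_n\big(\beta_n(u_{-n,:}),u_{-n,:}\big)
 =H_n(u-u^\star)-D_n\big(u_{n,:}-\beta_n(u_{-n,:})\big)+O(e^2).
\]
Also $\nabla^2_{u_{n,:}}J_n(u)=D_n+O(e)$. Both of the other responses therefore
satisfy $F_n(u)=D_n^{-1}H_n(u-u^\star)+O(e^2)$. In every case $M$ is
invertible, because $H$ is.

\emph{Cuts between stages.} Put $\lambda_{n,T+1}=0$ and $f_T=0$. By the chain
rule, the stage-$k$ part of $\J_n$ is given by
\[
 \J_{n,k}=\nabla_{u_{n,k}}c_{n,k}
   +\Big(\frac{\partial f_k}{\partial u_{n,k}}\Big)^{\!\top}\lambda_{n,k+1},
 \qquad
 \lambda_{n,k}=\nabla_{x_k}c_{n,k}
   +\Big(\frac{\partial f_k}{\partial x_k}\Big)^{\!\top}\lambda_{n,k+1}.
\]
Fix $t$, and label the stages $k<t$ by $-$ and the stages $k\ge t$ by $+$. The
part $\J_n^+$ is a function of $x_t$ and $u^+$. The part $\J_n^-$ is a function
of $u^-$ and $\lambda_{n,t}$. So $H_n^{+-}$ factors through
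$\partial x_t/\partial u^-$, and $H_n^{-+}$ factors through
$\partial\lambda_{n,t}/\partial u^+$. Both have rank at most $n_x$.

The same bounds hold for $D_n^{-1}H_n$. Let $v^+=0$ and $y=D_n^{-1}H_nv$. Then
\[
 D_n^{++}y^+=H_n^{+-}v^--D_n^{+-}y^-\in\operatorname{range}H_n^{+-},
\]
because $D_n^{+-}$ consists of columns of $H_n^{+-}$. The block $D_n^{++}$ is
positive definite, so $y^+$ lies in a fixed space of dimension at most $n_x$.
Exchanging $+$ and $-$ treats the other block. Summing over the players, both
off-diagonal blocks of $M$ at this cut have rank at most $Nn_x$.

\emph{Cuts inside a stage.} Such a cut is at most $n_u/2$ indices from one end
of the stage. Each of its off-diagonal blocks arises from a submatrix of the
corresponding block at that end by adding at most $n_u/2$ rows or columns. Its
rank is at most $Nn_x+n_u/2=s/2$. \qed

\subsection{Background Result on Elimination}\label{app:elim}

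\begin{lemma}\label{lem:elim}
Let $A$ have $d$ columns. Suppose that each row is assigned an interval
containing its support, and that no index lies in more than $P\ge1$ of these
intervals. Then $O(P^2d)$ operations and zero tests produce maps $\Pi$ and $G$
as in \eqref{eq:PiG}. Each can be applied in $O(Pd)$ operations without tests.
\end{lemma}

\begin{proof}
Process the columns from left to right. At column $i$, consider the rows that
have not yet been pivots and have a nonzero entry there. If there are any, take
as pivot one whose interval ends first, and use it to eliminate entry $i$ from
the others.

The pivot row vanishes to the left of $i$. Its support thus lies inside the
intervals of the rows that it modifies, and every row stays supported in its
own interval. A pivot modifies at most $P$ rows, and the intervals have total
length at most $Pd$. So there are at most $Pd$ row operations, with total cost
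$O(P^2d)$. Rows that never become pivots end as zero and are dropped.

Define $\Pi\xi$ by back substitution with zero right-hand side, copying the
non-pivot coordinates from $\xi$. Define $Gq$ by applying the recorded row
operations to $q$ and back substituting with zero non-pivot coordinates. These
maps have the stated properties and cost.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

For an interval $I$, define
\[
 \Cs_I=\{w\in\R^d:\ w\text{ and }M^\top w\text{ are both supported in }I\}.
\]
These are the combinations of equations in $I$ that involve only unknowns in
$I$. We have $\dim\Cs_I=|I|-\rank M_{I,I^c}$. The complement $I^c$ has at most
two pieces, so the width bound gives $\rank M_{I,I^c}\le s$. Hence
\begin{equation}\label{eq:dims}
 \dim\Cs_I\ge|I|-s,\qquad
 \dim\big(\Cs_{[1,i]}\oplus\Cs_{[i+1,d]}\big)\ge d-s.
\end{equation}
The second bound holds because each of its two intervals loses at most $s/2$.

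Call $I$ \emph{$\ell$-settled} if $w^\top Mv=0$ for all $w\in\Cs_I$ and
$v\in\K_\ell$. Subintervals of an $\ell$-settled interval are $\ell$-settled.
Since $M$ is invertible, $[1,d]$ is $\ell$-settled exactly when
$\K_\ell=\{0\}$. Moreover,
\begin{equation}\label{eq:small}
 I\text{ is $\ell$-settled}\quad\Longrightarrow\quad\dim\K_\ell|_I\le s.
\end{equation}
Indeed, $\K_\ell$ is then orthogonal to $M^\top\Cs_I$, which is a space of
dimension at least $|I|-s$ supported in $I$.

\begin{lemma}\label{lem:round}
With probability one, the following hold in every round $\ell$.
\begin{enumerate}
\item[(i)] Every closed block $B$ has $\dim\K_\ell|_B=s+2$.
\item[(ii)] Every stored pair satisfies $a^\top v=w^\top Mv$ for all
$v\in\K_\ell$.
\item[(iii)] Every window is $(\ell+1)$-settled.
\item[(iv)] Every interval $I$ with $\dim\K_\ell|_I\le s+1$ is
$(\ell+1)$-settled.
\end{enumerate}
\end{lemma}

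\begin{proof}
Condition on the earlier seeds, which fix $\Pi_\ell$. For any fixed matrix $L$,
almost surely $\rank(L\Xi_\ell)=\min\{m,\rank L\}$. Put
$\Gamma_I=\{(v_I,(Mv)_I):v\in\K_\ell\}$. There are finitely many intervals, so
almost surely all of them satisfy
\[
 \rank V_I=\min\{m,\dim\K_\ell|_I\},\qquad
 \rank\begin{bmatrix}V_I\\Y_I\end{bmatrix}=\min\{m,\dim\Gamma_I\}.
\]
Since $m>s+2$, this proves (i). It also shows that $\dim\K_\ell|_B<s+2$ for an
unclosed block.

Let $W$ be a window. From $(Mv)_W=M_{W,W}v_W+M_{W,W^c}v_{W^c}$ we get
\[
 \dim\Gamma_W\le\dim\K_\ell|_W+s\le2(s+2)+s=m.
\]
The $m$ sampled columns therefore span $\Gamma_W$. A linear relation supported
in $W$ that holds on the samples thus holds on all of $\K_\ell$. This is (ii).

For (iii), take $w\in\Cs_W$ and put $a=M^\top w$. Both vectors are supported in
$W$, and $a^\top V=w^\top Y$. So $a^\top V=\sum_i\gamma_ia_i^\top V$ for some
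coefficients $\gamma_i$, where $(a_i,w_i)$ are the pairs stored for $W$. The
columns of $V_W$ span $\K_\ell|_W$, so $a-\sum_i\gamma_ia_i$ is orthogonal to
$\K_\ell$. Each $a_i$ is orthogonal to $\K_{\ell+1}\subseteq\K_\ell$. Hence
$w^\top Mv=a^\top v=0$ on $\K_{\ell+1}$.

By (i), an interval as in (iv) contains no closed block. It meets at most two
blocks and so lies in a window. Now (iv) follows from (iii).
\end{proof}

From now on we work on the event of Lemma~\ref{lem:round}.

\emph{At most $s+1$ rounds are needed.} Suppose that $s+1$ rounds are performed
and $\K_{s+1}\ne\{0\}$. We construct intervals
\[
 I_1\subsetneq I_2\subsetneq\dots\subsetneq I_{s+1}
\]
such that $I_\ell$ is not $\ell$-settled but all its proper subintervals are.

The interval $[1,d]$ is not $(s+1)$-settled, so it contains a minimal interval
$I_{s+1}$ that is not. Suppose that $I_{\ell+1}$ has been chosen. By
Lemma~\ref{lem:round}(iv), $\dim\K_\ell|_{I_{\ell+1}}\ge s+2$. Deleting an
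endpoint leaves an interval on which this dimension is at least $s+1$. By
\eqref{eq:small}, that interval is not $\ell$-settled. Choose $I_\ell$ minimal
inside it. The same use of (iv) with $\ell=0$ shows that $|I_1|\ge2$.

For each $\ell$, pick $w_\ell\in\Cs_{I_\ell}$ such that $w_\ell^\top M$ does not
vanish on $\K_\ell$. Pick $i$ with $i,i+1\in I_1$. By \eqref{eq:dims}, the
$s+1$ vectors $w_\ell$ are linearly dependent modulo
$\Cs_{[1,i]}\oplus\Cs_{[i+1,d]}$. Thus, for some $j$,
\[
 w_j+\sum_{\ell<j}\gamma_\ell w_\ell=w^-+w^+,\qquad
 w^-\in\Cs_{[1,i]},\quad w^+\in\Cs_{[i+1,d]}.
\]
The left side belongs to $\Cs_{I_j}$. The vectors $w^-$ and $w^+$ have disjoint
supports, and so do $M^\top w^-$ and $M^\top w^+$. It follows that
\[
 w^-\in\Cs_{I_j\cap[1,i]},\qquad w^+\in\Cs_{I_j\cap[i+1,d]}.
\]
These two intervals, and the $I_\ell$ with $\ell<j$, are proper subintervals of
$I_j$. They are all $j$-settled. So $w_j^\top M$ vanishes on $\K_j$, which is a
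contradiction.

\emph{At most $1+\lfloor\log_2(T+1)\rfloor$ rounds are needed.} Let
$\kappa_\ell$ be the number of closed blocks in round $\ell$. Then
$\kappa_0\le d/(s+2)\le T+1$. By \eqref{eq:small} and parts (i) and (iii) of
Lemma~\ref{lem:round}, a closed block of round $\ell+1$ lies in no window of
round $\ell$. It therefore meets at least three blocks of round $\ell$, and
contains the last indices of two closed ones. Hence
$\kappa_{\ell+1}\le\kappa_\ell/2$.

Unless the routine has already stopped, $\kappa_\ell\le1$ for
$\ell=\lfloor\log_2(T+1)\rfloor$. Then $[1,d]$ is a window, and
$\K_{\ell+1}=\{0\}$. Together, the two bounds show that \Setup{} ends with
$\K_r=\{0\}$.

\emph{Correctness of \Solve.} Let $z=M^{-1}b$. We show by induction that
$q_\ell=A_\ell z$ and $z-z_\ell\in\K_\ell$. This is clear for $\ell=0$. If it
holds for $\ell$, Lemma~\ref{lem:round}(ii) gives
\[
 a^\top(z-z_\ell)=w^\top(b-Mz_\ell).
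\]
So \eqref{eq:rhs} equals $a^\top z$, and $q_{\ell+1}=A_{\ell+1}z$. By
\eqref{eq:PiG}, $z-z_{\ell+1}\in\K_{\ell+1}$. Since $\K_r=\{0\}$, we get
$z_r=z$.

\emph{Cost.} The numbers of products can be read off from the routines. In a
round, each index lies in at most two windows, and each window contributes at
most $m$ pairs. Lemma~\ref{lem:elim} thus applies to every $A_\ell$ with
$P=2mR$.

Step 1 costs $O(mPd)$ and step 2 costs $O(m^2d)$. For step 3, select maximal
independent sets of rows $V'$ of $V_W$ and $Y'$ of $Y_W$, and compute a basis of
the solutions of $a^\top V'=w^\top Y'$. This costs $O(m^2|W|)$ per window.
Step 4 costs $O(P^2d)$. Over $R$ rounds, \Setup{} costs $O(R^3s^2d)$. Each
round of \Solve{} costs $O(Pd)$, for a total of $O(R^2sd)$. \qed

\subsection{Proof of Lemma~\ref{lem:close}}\label{app:close}

By \eqref{eq:exp} and the invertibility of $M$, there are constants
$c_1,c_2>0$ with $c_1\epsilon\le h\le c_2\epsilon$ for small $\epsilon$. For $v$
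in a bounded set, \eqref{eq:exp} then gives
\begin{equation}\label{eq:fd}
 \frac{F(\bar u+hv)-F(\bar u)}{h}=Mv+O(\epsilon^2/h)=Mv+O(\epsilon).
\end{equation}

The exact run of \Setup{} on $M$ with the given seeds is a fixed finite sequence
of arithmetic operations, products and zero tests. It does not depend on
$\bar u$, and it divides only by nonzero numbers. We show by induction along
this sequence that, for small $\epsilon$, the difference version executes the
same instruction and that its numbers differ from the exact ones by
$O(\epsilon)$.

An arithmetic operation preserves this property, because it is Lipschitz near
its exact arguments. A product preserves it by \eqref{eq:fd}. Consider a test
of a number $\tilde t=t+O(\epsilon)$, where $t$ is the exact value. If $t=0$,
then $\tilde t^2=O(\epsilon^2)\le h$ for small $\epsilon$. If $t\ne0$, then
$\tilde t^2\ge t^2/4>h$ for small $\epsilon$. The tests therefore agree. There
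are finitely many instructions, so one bound on $\epsilon$ serves for all.

\Solve{} makes no tests and divides only by pivots found in \Setup. Its exact
intermediate values are linear in $b$, and hence bounded on $\|b\|=1$. The same
induction applies with constants independent of $b$. The exact output is
$M^{-1}b$ by Lemma~\ref{lem:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In a linear-quadratic game, $F(u)=M(u-u^\star)$. So $Mv=F(v)-F(0)$ and
$u^\star=M^{-1}(-F(0))$. Lemma~\ref{lem:exact} with $s=4n_x+2$ uses at most
$R(m+1)\le(s+1)(3s+5)$ queries. This proves (a). The rest of this subsection
proves (b).

\emph{The games.} Put $L=\lfloor n_x/2\rfloor+1$. Take a rooted tree with depths
$0,\dots,L-1$, in which every node of depth less than $L-1$ has $L^4$ children.
The word descendant will always mean strict descendant. For a node $\nu$, let
$S_\nu$ consist of $\nu$, its ancestors and its descendants.

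Let the matrix $\Theta$ have independent standard Gaussian entries
$\Theta_{\nu\mu}$ for $\mu\in S_\nu$, and zeros elsewhere. Almost surely all its
principal submatrices are invertible. Let $b$ be the unit vector at the root.
The stages are the nodes in depth-first preorder, and the costs are
\[
 J_1=\tfrac12u_{1,:}^\top u_{1,:}+u_{1,:}^\top(\Theta-I)u_{2,:}-b^\top u_{1,:},
 \qquad
 J_2=\tfrac12(u_{2,:}-u_{1,:})^\top(u_{2,:}-u_{1,:}).
\]
The state stores the two actions played at the most recent node of each depth
$0,\dots,L-2$. These dynamics are linear, do not depend on $\Theta$, and use
$2(L-1)\le n_x$ coordinates. At any node, the state contains the actions at all
its ancestors. Every cross term in $J_1$ can therefore be charged to the later
of its two stages, so this is a linear-quadratic game of the required form.

Both own Hessians are the identity. All three responses equal
\[
 F(u)=\big(u_{1,:}+(\Theta-I)u_{2,:}-b,\ \ u_{2,:}-u_{1,:}\big).
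\]
Assumption~\ref{a:inv} holds because $\Theta$ is invertible, and the equilibrium
is $u_{1,:}=u_{2,:}=\Theta^{-1}b$. A query is equivalent to one product with
$\Theta$.

By conditioning on its random choices, we may take the method to be
deterministic and measurable. Treat its output for $u_{2,:}$ as one more query.
After padding, the queries are $v_1,\dots,v_Q$, where
\[
 Q<n_x^2/8+1\le L(L+1)/2\le L^2.
\]
We show that $\Theta v_Q=b$ has probability zero.

\emph{Fresh answers.} Let $\mathcal L_{\nu,t}$ be the span of the restrictions
of $v_1,\dots,v_t$ to $S_\nu$. Call $t$ \emph{fresh} for $\nu$ if
$\mathcal L_{\nu,t}\ne\mathcal L_{\nu,t-1}$. The first $t-1$ answers determine
$v_1,\dots,v_t$. Given these answers, the rows of $\Theta$ are independent, and
row $\nu$ is a standard Gaussian vector on $S_\nu$ conditioned on its values on
$\mathcal L_{\nu,t-1}$. This follows by induction on $t$, since each answer
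measures each row separately along a direction fixed by the past. Hence the
entries of $\Theta v_t$ are conditionally independent, and entry $\nu$ has a
density if $t$ is fresh for $\nu$.

If $\mu$ is a descendant of $\nu$, then $S_\mu\subseteq S_\nu$, so row $\mu$
acts on $\mathcal L_{\nu,t}$. Let $Z_{\nu,t}$ be the subspace of
$\mathcal L_{\nu,t}$ annihilated by the rows of all descendants of $\nu$. Put
\[
 E_\nu=\{1\le t\le Q:\ Z_{\nu,t}\ne Z_{\nu,t-1}\}.
\]
The dimension rises by at most one at a time, so $|E_\nu|=\dim Z_{\nu,Q}$. We
have $t\in E_\nu$ exactly when $t$ is fresh for $\nu$ and some combination
\begin{equation}\label{eq:comb}
 v_t+\sum_{i<t}\gamma_iv_i
\end{equation}
is annihilated by the rows of all descendants of $\nu$. Almost surely, the
following two statements hold for every $\nu$.

\begin{enumerate}
\item[(P1)] \emph{Each $t\in E_\nu$ is fresh for fewer than $Q$ descendants of
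$\nu$.}

Suppose that $t$ is fresh for at least $Q$ descendants. Given the past, the
restriction of $\Theta v_t$ to these nodes has a density. By \eqref{eq:comb},
$t\in E_\nu$ forces it into the span of the restrictions of the $t-1<Q$ earlier
answers. This has probability zero.

\item[(P2)] \emph{If $Z_{\nu,Q}\ne\{0\}$, then row $\nu$ does not vanish on
$Z_{\nu,Q}$.}

Fix $t$. Condition on the past and on the entries of $\Theta v_t$ at the
descendants of $\nu$. These decide whether $t\in E_\nu$. If so, they also
determine the coefficients in \eqref{eq:comb} of least Euclidean norm, and
$(\Theta v_t)_\nu$ still has a density. Row $\nu$ is then almost surely nonzero
on that combination.
\end{enumerate}

\emph{Counting.} Suppose that (P1) and (P2) hold, that all principal submatrices
are invertible, and that $\Theta v_Q=b$. Then $v_Q\ne0$ is annihilated by every
row except that of the root. So $|E_\nu|\ge1$ at the root.

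Let $\mu$ be a child of a node $\nu$ with $|E_\nu|\ge1$. Restriction to $S_\mu$
maps $Z_{\nu,Q}$ into the part of $Z_{\mu,Q}$ annihilated by row $\mu$. This map
is injective. Indeed, a vector in its kernel vanishes at $\nu$ and at the
ancestors of $\nu$. It is supported on the descendants of $\nu$ and annihilated
by their principal submatrix, so it is zero. By (P2),
$|E_\mu|\ge|E_\nu|+1$. Therefore
\[
 |E_\nu|\ge\operatorname{depth}(\nu)+1\qquad\text{for every node }\nu.
\]

Finally, walk from the root to a leaf. At a node $\nu$, (P1) shows that fewer
than $Q^2\le L^4$ descendants have a fresh time in $E_\nu$. Move to a child
whose subtree contains none of them. Every time in $E_\mu$ is fresh for $\mu$,
so the sets $E_\nu$ along this path are pairwise disjoint. They are subsets of
$\{1,\dots,Q\}$, and hence
\[
 Q\ge1+2+\dots+L=L(L+1)/2.
\]
This contradicts the bound on $Q$. \qed

\end{document}
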